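# WHY DO THE GFLOWNET REGRET BOUNDS HOLD? SHORT PROOFS BY POSTERIOR RESAMPLING AND TRAJECTORY BALANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Generative Flow Network (GFlowNet) learns to sample objects in proportion to a reward, and its regret is the cumulative KL divergence from its trajectory distribution to the target. Anonymous (2026) proved three bounds on this regret: a lower bound of order $\frac{dH}{1+\log d}\log(1+K/d)$ under oracle sampling, and upper bounds of order $dH\sqrt{K\log(1+K/d)}$ and $dH^2\log(1+K)$ for an optimistic algorithm. We give simpler proofs of all three, with the same hard instances, algorithm and assumptions. The lower bound follows by redrawing the unknown parameter from its posterior and computing the variance of a coin's bias. It needs neither a Hellinger projection nor the van Trees inequality. Both upper bounds follow from one identity along a single trajectory, without policy value functions or a comparator policy. The same identity bounds the total Bellman residual, which improves the two high-probability deviation terms by factors of $\sqrt H$ and $H^2$.

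## 1 INTRODUCTION

GFlowNets build an object $x$ by walking through a directed acyclic graph (DAG), with the aim of reaching $x$ with probability proportional to a reward $R(x)$ (Bengio et al., 2021). If a learner uses policies $\pi^1,\dots,\pi^K$ and the target trajectory distribution is $P^\star$, its regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K D_{\mathrm{KL}}(P_{\pi^k}\|P^\star).$$

Anonymous (2026), called the source paper below, bounds this quantity in terms of the horizon $H$ and a dimension $d$. Its main results are one lower bound (Theorem 3.1) and two upper bounds (Theorems 4.2 and 4.3). We know of no other proofs of these statements. The lower-bound proof projects the learner's output onto a parametric family in Hellinger distance and then applies the van Trees inequality. The upper-bound proofs compare three families of value functions through several backward recursions. We ask: *how much of this machinery do the theorems need?*

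Closely related bounds are known in KL-regularized learning. Zhao et al. (2025) control the gap of an optimistic Gibbs policy by a squared error, and handle several stages by switching policies one stage at a time. For one-stage problems, Pedramfar & Ravanbakhsh (2026) obtain both a linear and a squared bound, with the constants that appear in our (9). Neither gives the theorems above as stated. Telescoping soft Bellman residuals along a path underlies path consistency (Nachum et al., 2017) and trajectory balance (Malkin et al., 2022). It is used for error analysis by Xie et al. (2024, Lemma C.4) and Hu et al. (2026). On the lower-bound side, Ji et al. (2026) treat bandits with noisy rewards by decomposing a prior, and Liu (2026) bounds the sum of the regularized losses under two hypotheses.

Our lower-bound proof never converts the learner's policy into a parameter estimate. A policy has the same expected loss against the true parameter as against a fresh draw from the posterior, and it cannot be close to both. The posterior variance is computed exactly after we reveal a little extra information. The ingredients are classical. The two-point inequality is the order-$1/2$ case of a variational formula for Rényi divergence (van Erven & Harremoës, 2014). Exchanging the parameter with a posterior draw is familiar from Thompson sampling (Russo & Van Roy, 2014). Beta priors were used for logarithmic regret lower bounds by Vovk (2001).

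Our upper-bound proof telescopes before taking any expectation. This turns the problem into a one-stage problem on trajectories. It also shows that the *sum* of the $H$ Bellman residuals obeys the same bound $g$ as each residual alone. This observation, which we have not seen elsewhere, lets us concentrate over whole episodes without losing a factor of $\sqrt H$. The table lists what is removed.

| Result | Steps of the source paper no longer needed | Replacement |
|---|---|---|
| Theorem 3.1 | Hellinger projection and triangle inequality; blockwise KL decomposition; comparisons with total variation and Rényi divergence | Jensen's inequality and a posterior draw |
| Theorem 3.1 | Cosine-squared prior; two Fisher informations; van Trees inequality | Variance of a binomial |
| Theorems 4.2, 4.3 | The objects $V^\pi,Q^\pi,V^\star,Q^\star,\pi^\star$; optimism induction; three Bellman telescopes; regret decomposition; variational inequality | Identity (10) |
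| Theorem 4.2 | Stagewise filtration and martingale; separate first-order potential bound | Identity (10) and Cauchy–Schwarz |

We keep the source paper's ridge-regression estimate, its squared-residual bound, its Taylor estimate and its exponential-moment step, and we prove each in full. Apart from textbook facts, the only result we quote is the Azuma–Hoeffding inequality. The three theorems keep their original numbers.

## 2 PRELIMINARIES

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. Throughout, $\zeta\in(0,1)$.

### 2.1 Trajectories and target distribution

The DAG is finite and has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. For $h<H$, a state $s\in\mathcal S_h$ has children $\mathcal A(s)\subseteq\mathcal S_{h+1}$. Fix a reward $R>0$ on $\mathcal S_H$ with total mass $Z^\star$, and a backward policy with log-probabilities $\rho_h(s,s')=\log\overleftarrow\pi_h^\star(s\mid s')$. On trajectories $\tau=(s_0,\dots,s_H)$, the law of a forward policy $\pi$ and the target law are

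$$P_\pi(\tau)=\prod_{h=0}^{H-1}\pi_h(s_{h+1}\mid s_h),\qquad P^\star(\tau)=\frac{R(s_H)}{Z^\star}\exp\sum_{h=0}^{H-1}\rho_h(s_h,s_{h+1}).\tag{1}$$

**Assumption 2.1** (Boundedness). *There are finite constants such that $\underline\iota\le\log R\le\overline\iota$ at terminal states, $\underline\rho\le\rho_h\le\overline\rho\le0$ on edges, and $1\le|\mathcal A(s)|\le a_{\max}$ at nonterminal states.*

For $0\le h<H$, the source paper's clipping levels are, in closed form,

$$\ell_h=\underline\iota+(H-h)\underline\rho,\qquad u_h=\overline\iota+(H-h)\overline\rho+(H-h-1)\log a_{\max}.\tag{2}$$

Put $g=\max_h(u_h-\ell_h)$.

### 2.2 Concentration

We use the Azuma–Hoeffding inequality in the following form (Cesa-Bianchi & Lugosi, 2006, Lemma A.7). If $X_1,\dots,X_K\in[0,b]$ are adapted to a filtration $(\mathcal F_k)$, then with probability at least $1-\zeta$,

$$\sum_{k=1}^K\mathbb E[X_k\mid\mathcal F_{k-1}]\le\sum_{k=1}^KX_k+b\sqrt{\frac K2\log\frac1\zeta}.\tag{3}$$

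## 3 ORACLE-SAMPLING LOWER BOUND

In the oracle model the DAG is known, and the target $P_\theta^\star$ depends on a hidden parameter $\theta$. The learner chooses $\widehat\pi^k$ after seeing $k-1$ independent trajectories from $P_\theta^\star$. It may randomize, and it may output any policy. Its regret is $\mathrm{Reg}^\star(K)=\sum_{k=1}^KD_{\mathrm{KL}}(P_{\widehat\pi^k}\|P_\theta^\star)$.

**Theorem 3.1** (Oracle lower bound). *Let $d\ge2$ and $H\ge1$. There is a family of GFlowNets with horizon $H$ and two actions per nonterminal state such that, for every learner and every $K\ge1$,*

$$\sup_\theta\mathbb E_\theta[\mathrm{Reg}^\star(K)]\ge\frac d{48}\left\lfloor\frac H{1+\log_2d}\right\rfloor\log\left(1+\frac Kd\right).$$

Appendix A contains the proof, which uses the source paper's own family. That paper states the result with an unspecified universal constant, and its proof gives $1/(64\pi^2)$ when $d$ is a power of two.

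## 4 UPPER BOUNDS UNDER OPTIMISTIC POLICY OPTIMIZATION

The learner now samples its own trajectories and can evaluate $R$ and $\rho_h$. The assumption and the algorithm are those of the source paper.

**Assumption 4.1** (Linear representation). *For each $h<H$, known features $\phi_h(s,s')\in\mathbb R^d$ satisfy $\|\phi_h(s,s')\|_2\le1$. For each function $V_{h+1}^k$ that Algorithm 1 can produce, there is a vector $\vartheta$ with $\|\vartheta\|_2\le L$ and $V_{h+1}^k(s')=\phi_h(s,s')^\top\vartheta$ on all stage-$h$ edges. The values at stored states are evaluated exactly.*

**Algorithm 1** (Optimistic policy optimization, with parameter $\lambda>0$). In episode $k$, set $V_H^k=\log R$ and write $\phi_h^t=\phi_h(s_h^t,s_{h+1}^t)$. For $h=H-1,\dots,0$, define

$$\begin{aligned}
\Lambda_h^k&=\lambda I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top,\qquad w_h^k=(\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^t\,V_{h+1}^k(s_{h+1}^t),\\
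\Gamma_h^k&=\sqrt\lambda L\,\|\phi_h\|_{(\Lambda_h^k)^{-1}},\qquad Q_h^k=\mathrm{clip}_{[\ell_h,u_h]}\big(\rho_h+\phi_h^\top w_h^k+\Gamma_h^k\big),\\
V_h^k(s)&=\log\sum_{s'\in\mathcal A(s)}e^{Q_h^k(s,s')},\qquad \pi_h^k(s'\mid s)=e^{Q_h^k(s,s')-V_h^k(s)}.
\end{aligned}$$

Then draw $\tau^k=(s_0^k,\dots,s_H^k)$ from $P_{\pi^k}$.

### 4.1 Regret Analysis

**Theorem 4.2** (First-order bound). *Under Assumptions 2.1 and 4.1, take $\lambda=1$ and write $L=c_L\sqrt d$. Then*

$$\mathbb E[\mathrm{Reg}(K)]\le c_LHd\sqrt{8K\log(1+K/d)},\tag{4}$$

*and with probability at least $1-\zeta$,*

$$\mathrm{Reg}(K)\le c_LHd\sqrt{8K\log(1+K/d)}+g\sqrt{\frac K2\log\frac1\zeta}.\tag{5}$$

**Theorem 4.3** (Logarithmic bound). *Under Assumptions 2.1 and 4.1, take $\lambda=g^2/(4L^2)>0$. Then*

$$\mathbb E[\mathrm{Reg}(K)]\le g^2H^2d\log\left(1+\frac{4L^2K}{g^2d}\right),\tag{6}$$

*and with probability at least $1-\zeta$,*

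$$\mathrm{Reg}(K)\le\frac{g^2}{1-e^{-1}}\left[H^2d\log\left(1+\frac{4L^2K}{g^2d}\right)+\frac12\log\frac1\zeta\right].\tag{7}$$

Bounds (4) and (6) are exactly those of the source paper. In its versions of (5) and (7), the term containing $\zeta$ is larger by a factor of $\sqrt H$ and $H^2$, respectively.

### 4.2 Proofs

Define the residual on an edge and its total along a trajectory by

$$\delta_h^k(s,s')=Q_h^k(s,s')-\rho_h(s,s')-V_{h+1}^k(s'),\qquad D_k(\tau)=\sum_{h=0}^{H-1}\delta_h^k(s_h,s_{h+1}).$$

The linear structure enters only through the next lemma, which is proved in Appendix B.

**Lemma 4.4** (Residual bound). *All residuals $\delta_h^k(s,s')$ are nonnegative. If $\lambda=1$ or $\lambda=g^2/(4L^2)$, then on every run*

$$\sum_{k=1}^KD_k(\tau^k)^2\le C_\lambda:=8\lambda L^2H^2d\log\left(1+\frac K{\lambda d}\right).\tag{8}$$

The passage from residuals to regret takes one identity.

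**Proposition 4.5** (Trajectory balance). *For every episode $k$ and trajectory $\tau$, we have $0\le D_k(\tau)\le g$. Moreover,*

$$D_{\mathrm{KL}}(P_{\pi^k}\|P^\star)\le\mathbb E_{P_{\pi^k}}\big[\min\{D_k,\tfrac12D_k^2\}\big].\tag{9}$$

*Proof.* Substitute $Q_h^k=V_h^k+\log\pi_h^k$ in the definition of $D_k$. The values telescope to $V_0^k(s_0)-\log R(s_H)$, so (1) gives

$$D_k(\tau)=\big[V_0^k(s_0)+\log P_{\pi^k}(\tau)\big]-\log\big(Z^\star P^\star(\tau)\big).\tag{10}$$

Since $P_{\pi^k}(\tau)\le\pi_0^k(s_1\mid s_0)$, the bracket is at most $Q_0^k(s_0,s_1)\le u_0$. By (1) and (2), $\log(Z^\star P^\star(\tau))\ge\ell_0$. Hence $D_k\le g$, and $D_k\ge0$ by Lemma 4.4.

Identity (10) also says that $P^\star$ is proportional to $P_{\pi^k}e^{-D_k}$. The normalizing constant must be $\mathbb E_{P_{\pi^k}}[e^{-D_k}]$, and therefore

$$D_{\mathrm{KL}}(P_{\pi^k}\|P^\star)=\mathbb E_{P_{\pi^k}}[D_k]+\log\mathbb E_{P_{\pi^k}}[e^{-D_k}]\le\mathbb E_{P_{\pi^k}}[D_k+e^{-D_k}-1].$$

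Finally, $x+e^{-x}-1\le\min\{x,x^2/2\}$ for $x\ge0$. □

Write $X_k=D_k(\tau^k)\in[0,g]$, and let $\mathbb E_k$ denote expectation given $\tau^1,\dots,\tau^{k-1}$. These trajectories determine $\pi^k$ and $D_k$, so (9) yields

$$\mathrm{Reg}(K)\le\sum_{k=1}^K\mathbb E_kX_k\qquad\text{and}\qquad\mathrm{Reg}(K)\le\frac12\sum_{k=1}^K\mathbb E_kX_k^2.\tag{11}$$

#### 4.2.1 First-order proof: Theorem 4.2

By Cauchy–Schwarz and (8), on every run

$$\sum_kX_k\le\sqrt{KC_1}=c_LHd\sqrt{8K\log(1+K/d)}.$$

Taking expectations in the first inequality of (11) gives (4). Applying (3) to it with $b=g$ gives (5). □

#### 4.2.2 Second-order proof: Theorem 4.3

The second inequality of (11), together with (8), gives $\mathbb E[\mathrm{Reg}(K)]\le C_\lambda/2$. This is (6).

For (7), put $\xi_k=X_k^2/g^2\in[0,1]$ and $\kappa=1-e^{-1}$. Convexity gives $\mathbb E_ke^{-\xi_k}\le1-\kappa\mathbb E_k\xi_k\le e^{-\kappa\mathbb E_k\xi_k}$. By successive conditioning, $\exp\sum_k(\kappa\mathbb E_k\xi_k-\xi_k)$ has mean at most one. Markov's inequality and (8) then show that, with probability at least $1-\zeta$,

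$$\kappa\sum_k\mathbb E_k\xi_k\le\frac{C_\lambda}{g^2}+\log\frac1\zeta.$$

Multiply by $g^2/(2\kappa)$ and use (11). □

## 5 CONCLUSION

All three regret theorems of the source paper have short, elementary proofs. The lower bound comes from the posterior variance of a coin's bias. The upper bounds hold because the target is the learner's own trajectory law, tilted by a total residual that lies in $[0,g]$. One limitation carries over unchanged. The lower and upper bounds concern different feedback models, and $d$ counts parameters per block in the former and features in the latter. We make no claim that they match.

## A PROOF OF THE ORACLE-SAMPLING LOWER BOUND

### A.1 The binary routing family

Let $r=\lfloor\log_2d\rfloor$, $m=2^r\ge d/2$ and $B=\lfloor H/(r+1)\rfloor$. Then $B\ge\lfloor H/(1+\log_2d)\rfloor$. The DAG is the complete binary tree of depth $H$, so the backward policy is trivial and a trajectory is a string $x\in\{\pm1\}^H$.

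Cut the first $B(r+1)$ signs into $B$ blocks of length $r+1$. In block $b$, the first $r$ signs encode an index $J_b\in[m]$, and the last sign is called $Y_b$. For $\theta\in[-\frac12,\frac12]^{B\times m}$, set

$$R_\theta(x)=\prod_{b=1}^B(1+Y_b\theta_{b,J_b}).$$

Each factor averages to one over $Y_b$, so $P_\theta^\star=2^{-H}R_\theta$. Under this law, the indices and the leftover signs are independent and uniform. Given them, the $Y_b$ are independent, and $Y_b=1$ with probability $(1+\theta_{b,J_b})/2$.

### A.2 A two-point inequality

**Lemma A.1.** *For every distribution $\widehat P$ on trajectories and all parameters $\theta,\omega$,*

$$D_{\mathrm{KL}}(\widehat P\|P_\theta^\star)+D_{\mathrm{KL}}(\widehat P\|P_\omega^\star)\ge\frac1{4m}\sum_{b,j}(\theta_{b,j}-\omega_{b,j})^2.$$

*Proof.* Let $\alpha(v,w)=\frac12\sum_{y=\pm1}\sqrt{(1+yv)(1+yw)}$. By Jensen's inequality and the product form of $R_\theta$, the left side equals

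$$-2\,\mathbb E_{\widehat P}\log\frac{\sqrt{P_\theta^\star P_\omega^\star}}{\widehat P}\ \ge\ -2\log\sum_x\sqrt{P_\theta^\star(x)P_\omega^\star(x)}\ =\ -2\sum_b\log\Big(\frac1m\sum_j\alpha(\theta_{b,j},\omega_{b,j})\Big).$$

The arithmetic–geometric mean inequality gives

$$\alpha(v,w)^2=\frac{1+vw+\sqrt{(1-v^2)(1-w^2)}}2\le1-\frac{(v-w)^2}4.$$

Thus $\alpha(v,w)\le1-(v-w)^2/8$. Conclude with $-\log(1-t)\ge t$. □

### A.3 The posterior variance

Draw biases $p_{b,j}$ independently and uniformly from $[0,1]$, and put $\theta_{b,j}=p_{b,j}-\frac12$. Generate each oracle trajectory as follows. Choose its indices and leftover signs uniformly. In each block, toss a $\pm1$ coin that shows $+1$ with probability $p_{b,J_b}$. Reverse the outcome independently with probability $1/4$, and call the result $Y_b$. The trajectory has law $P_\theta^\star$, because $\frac34p+\frac14(1-p)=\frac{1+\theta}2$ when $\theta=p-\frac12$.

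Fix $n\ge0$. Let $\mathcal O$ record the learner's independent random seed, together with all indices, leftover signs, tosses and reversals in the first $n$ trajectories. Then $\mathcal O$ determines $\widehat\pi^{n+1}$.

Fix a coordinate $(b,j)$ and write $p=p_{b,j}$. Suppose its coin was tossed $N$ times and showed $+1$ on $M$ of them. The count $N$ is independent of $p$, and $\mathbb EN=n/m\le2n/d$. Given $\mathcal O$, the density of $p$ is proportional to $p^M(1-p)^{N-M}$, whose mean is $(M+1)/(N+2)$. The error of this mean is

$$\frac{M+1}{N+2}-p=\frac{(M-Np)+(1-2p)}{N+2}.$$

Given $N$ and $p$, the variable $M-Np$ is centered and has variance $Np(1-p)$. Since $\mathbb E[p(1-p)]=\frac16$ and $\mathbb E[(1-2p)^2]=\frac13$, we obtain

$$\mathbb E\,\mathrm{Var}(\theta_{b,j}\mid\mathcal O)=\mathbb E\,\frac{N/6+1/3}{(N+2)^2}=\mathbb E\,\frac1{6(N+2)}\ge\frac d{12(n+d)},\tag{12}$$

where the last step is Jensen's inequality.

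### A.4 Proof of Theorem 3.1

Given $\mathcal O$, let $\omega$ be an independent draw from the conditional law of $\theta$. The pairs $(\widehat\pi^{n+1},\theta)$ and $(\widehat\pi^{n+1},\omega)$ have the same distribution. Also $\mathbb E(\theta_{b,j}-\omega_{b,j})^2=2\,\mathbb E\,\mathrm{Var}(\theta_{b,j}\mid\mathcal O)$. Taking expectations in Lemma A.1 and applying (12) to all $Bm$ coordinates gives

$$\mathbb E\,D_{\mathrm{KL}}(P_{\widehat\pi^{n+1}}\|P_\theta^\star)\ge\frac1{4m}\sum_{b,j}\mathbb E\,\mathrm{Var}(\theta_{b,j}\mid\mathcal O)\ge\frac{dB}{48(n+d)}.$$

The prior does not depend on $n$, so we may sum over $n=0,\dots,K-1$. Since a supremum over $\theta$ is at least the prior average,

$$\sup_\theta\mathbb E_\theta[\mathrm{Reg}^\star(K)]\ge\frac{dB}{48}\sum_{n=0}^{K-1}\frac1{n+d}\ge\frac{dB}{48}\log\left(1+\frac Kd\right).\qquad\square$$

## B CONFIDENCE ANALYSIS: PROOF OF LEMMA 4.4

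This appendix condenses the source paper's regression argument. The determinant step is the standard elliptical potential calculation (Abbasi-Yadkori et al., 2011).

**One residual.** Fix $k$, $h$ and an edge $(s,s')$, and drop the indices. Let $\vartheta$ represent $V_{h+1}^k$ as in Assumption 4.1. The regression labels are exact, so $w=\Lambda^{-1}(\Lambda-\lambda I)\vartheta$. Since $\Lambda\succeq\lambda I$,

$$|\phi^\top(w-\vartheta)|=\lambda|\phi^\top\Lambda^{-1}\vartheta|\le\lambda\|\phi\|_{\Lambda^{-1}}\|\vartheta\|_{\Lambda^{-1}}\le\Gamma.$$

The number being clipped therefore lies in $[y,y+2\Gamma]$, where $y=\rho_h(s,s')+V_{h+1}^k(s')$.

Next, $y\in[\ell_h,u_h]$. For $h=H-1$ this is Assumption 2.1. For $h<H-1$ it follows from (2), because clipping at stage $h+1$ forces $V_{h+1}^k\in[\ell_{h+1},u_{h+1}+\log a_{\max}]$. Hence $y\le Q\le\min\{y+2\Gamma,u_h\}$, and so

$$0\le\delta_h^k\le\min\{2\Gamma_h^k,\,g\}.\tag{13}$$

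**The sum of squares.** Put $z_h^k=\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}$. If $\lambda=1$, then $z_h^k\le1$. If $\lambda=g^2/(4L^2)$, then $g^2=4\lambda L^2$. In both cases (13) gives

$$\delta_h^k(s_h^k,s_{h+1}^k)^2\le4\lambda L^2\min\{z_h^k,1\}\le8\lambda L^2\log(1+z_h^k).$$

The rank-one update satisfies $\det\Lambda_h^{k+1}=(1+z_h^k)\det\Lambda_h^k$, and $\operatorname{tr}\Lambda_h^{K+1}\le\lambda d+K$. The arithmetic–geometric mean inequality for the eigenvalues thus yields

$$\sum_{k=1}^K\log(1+z_h^k)=\log\det(\Lambda_h^{K+1}/\lambda)\le d\log\left(1+\frac K{\lambda d}\right).$$

Finally, Cauchy–Schwarz gives $D_k(\tau^k)^2\le H\sum_h\delta_h^k(s_h^k,s_{h+1}^k)^2$. Summing over $k$ and using the last two displays at each of the $H$ stages proves (8). □
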